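# A Local Search Based $(3+\epsilon)$-Approximation Algorithm for Hard Non-Uniform Capacitated k-Median with $2k$ Facilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithm, k-median problem, hard capacities, local search

*We consider the metric k-median problem with arbitrary hard capacities and unit or splittable demands. For every fixed $\epsilon>0$, we give a polynomial time local search algorithm that respects all capacities, opens at most $2k$ facilities and has approximation factor $3+\epsilon$. Grover, Gupta and Pancholi obtained $5+\epsilon$ with $3k$ facilities, for uniform capacities only. With $2k$ facilities, the reduction of Aardal et al. gave $7+\epsilon$, and gives about $4.47$ with the best uncapacitated algorithm. For every fixed $\beta\in(1,2]$, we also obtain the factor $4/(\beta-1)-1+\epsilon$ with $\beta k$ facilities, and $3+2\ln\frac1{\beta-1}+\epsilon$ when capacities are uniform.*

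## 1 Introduction

The k-median problem asks for $k$ facilities that serve a set of clients in a metric space at the least total distance. In the Capacitated k-Median Problem (CkM), every facility has a limit on the demand it can serve. Capacities are *uniform* if these limits are equal. They are *hard* if a facility can be opened only once, and *soft* if copies are allowed.

For the uncapacitated problem, a recent preprint of OpenAI [18] attains the factor $1+2/e+\epsilon$, which is optimal unless P = NP. For CkM, the best published polynomial time factor without any violation is $O(\log k)$ [2]. Published constant factors in general metrics relax one of the two constraints.

**Cardinality violation:** Aardal *et al.* [1] gave a $7+\epsilon$ factor for hard non-uniform CkM with $2k$ facilities. Their method turns an uncapacitated factor $\alpha$ into $2\alpha+1$. With [18] it yields $3+4/e+\epsilon\approx4.47$, which is the limit of that reduction. Li [16, 17] obtained factors depending only on $\epsilon$ with $(1+\epsilon)k$ facilities, for uniform capacities and for soft non-uniform capacities. Dai and Li [9] obtained $O(1/\epsilon^5)$ for hard non-uniform capacities.

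For uniform capacities and $(1+\epsilon)k$ facilities, Cheng, Mo and Ding [6] obtained $7+2\ln(1/\epsilon)$ in the hard case and $3+2\ln(1/\epsilon)$ in the soft case, up to an arbitrarily small additive term. They also gave a $1+\epsilon$ factor with $O(k\log(2/\epsilon))$ facilities, and stronger results in low dimension.

**Capacity violation:** Charikar *et al.* [5] gave a constant factor for uniform CkM with capacities exceeded by a constant factor. The excess was later reduced to $1+\epsilon$ for uniform [4] and non-uniform [10] capacities.

Local search gives $3+\epsilon$ for the uncapacitated problem [3]. For hard uniform CkM, Korupolu *et al.* [14] used it to get $1+\alpha$ with $(5+5/\alpha)k$ facilities. Grover, Gupta and Pancholi [12] proved a $5+\epsilon$ factor with $3k$ facilities, and remarked that larger swaps give $3+\epsilon$. They asked whether local search can handle non-uniform capacities, and whether it can give a constant factor with $(1+\epsilon)k$ facilities.

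We improve the factor, the violation and the capacity model of their theorem together. Throughout, distances are metric, demands are unit or splittable, and capacities are never violated.

**Theorem 1.** *For every fixed $\epsilon>0$, a deterministic polynomial time local search algorithm approximates hard non-uniform CkM within a factor of $3+\epsilon$ using at most $2k$ facilities.*

Further local operations give a trade-off that answers both questions of [12].

**Theorem 2.** *For every fixed $\beta>1$ and $\epsilon>0$, hard CkM can be approximated in deterministic polynomial time within a factor of $\rho+\epsilon$ using at most $\beta k$ facilities, where*

1. *$\rho=\frac4{\beta-1}-1$ for arbitrary capacities and $\beta\le2$;*
2. *$\rho=3+2\ln\frac1{\beta-1}$ for uniform capacities and $\beta\le2$;*
3. *$\rho=1+2e^{2-\beta}$ for arbitrary capacities and $\beta\ge2$.*

With the $3k$ facilities of [12], the factor drops from $5$ to below $1.74$. Conversely, the factor $5+\epsilon$ needs only $5k/3$ facilities, or $1.37k$ for uniform capacities. The exponent of the running time depends on $\epsilon$ and $\beta$.

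**High Level Idea:** The analysis in [12] moves clients only between facilities that are at most half full, which is why it needs $3k$ facilities. We let displaced demand pass through full facilities as well. Each facility keeps a part of the arriving demand and passes on the rest. A random walk describes these chains, and shows that on average no link is used more than once. This lets us close a facility with weight equal to its unused fraction of capacity in a suitable reassignment.

The total closing weight is large enough only if the open facilities are, in total, no fuller than those of an optimal solution. We enforce this by adding a penalty on utilization to the objective.

Several ingredients are borrowed. Path decompositions of two assignments come from [14, 7, 19], and extreme points of transportation problems were used for CkM in [1, 16]. Charging a unit of load by the inverse capacity appears in [13], and local search for k-median with a modified objective in [8]. The additions and deletions of Section 3.2 follow [14, 6, 11]. The main new step is Lemma 1.

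## 2 Notation and preliminaries

### 2.1 Capacitated k-median problem

We are given facilities $\mathcal F$ with capacities $u_i>0$, clients $\mathcal C$ with demands $d_j>0$, a metric $c$ on $\mathcal F\cup\mathcal C$, and an integer $k\le|\mathcal F|$. After scaling, all data are integers.

An *assignment* to $\mathcal S\subseteq\mathcal F$ is a vector $x\ge0$ supported on $\mathcal S\times\mathcal C$ such that $\sum_ix_{ij}=d_j$ for every client and the *load* $\lambda_i(x)=\sum_jx_{ij}$ is at most $u_i$ for every facility. Its cost and its *utilization* are

$$cost(x)=\sum_{i,j}c(i,j)\,x_{ij},\qquad L(x)=\sum_i\frac{\lambda_i(x)}{u_i}.$$

Let $cost(\mathcal S)$ be the least cost of an assignment to $\mathcal S$, or $\infty$ if there is none. By integrality of the transportation problem, a finite $cost(\mathcal S)$ is an integer, and unit demands need not be split.

We assume that the instance is feasible. Fix an optimal set $\mathcal O$ of at most $k$ facilities with assignment $x^*$, loads $\lambda^*_i$ and cost $\mathrm{OPT}$. We may assume that $\lambda^*_o>0$ for all $o\in\mathcal O$. Put $\mu=k$ in general, and $\mu=\sum_jd_j/U$ if all capacities equal $U$. In both cases $L(x^*)\le\mu\le k$.

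### 2.2 Local search paradigm

For an integer $p$, a *neighbor* of $\mathcal S$ is a set obtained by closing at most one facility and opening at most $p$. The search repeatedly moves to a neighbor that lowers a potential function by a fixed amount.

To analyze it, we compare an assignment $x$ to $\mathcal S$ with another assignment $x'$. Write $[y]_+=\max\{y,0\}$. Put flow $[x_{ij}-x'_{ij}]_+$ on an arc $i\to j$ and flow $[x'_{ij}-x_{ij}]_+$ on an arc $j\to i$. Decompose this flow into paths and cycles $P$ with amounts $f_P$. Paths start at facilities whose load is larger in $x$, and end at facilities whose load is larger in $x'$. Every facility on $P$, except possibly the end of a path, lies in $\mathcal S$.

*Pushing* flow along $P$ moves demand of each client on $P$ from the preceding facility to the next one. If we push at most $f_P$ along each $P$, then the vector stays non-negative and every load stays between its values in $x$ and $x'$.

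Let $c^-(P)$ and $c^+(P)$ be the total lengths of the arcs of $P$ that enter and leave clients, respectively. Then

$$\sum_Pf_P\,c^-(P)\le cost(x),\qquad \sum_Pf_P\,c^+(P)\le cost(x').$$

The ends of a path $P$ are at distance at most $c^-(P)+c^+(P)$.

## 3 $(3+\epsilon,\,2)$ algorithm

Fix a rational $\delta\in(0,1/3]$ and let $p=\lceil3/\delta^3\rceil$. If $k<1000p^4$, we solve the instance exactly by enumeration. Assume from now on that $k\ge1000p^4$.

For a parameter $G>0$, let $K=G/(\delta k)^2$ and define

$$\Phi_G(\mathcal S)=\min_x\Big\{cost(x)+K\,[L(x)-\mu]_+^2\Big\}+K\,[\,|\mathcal S|-k-\mu\,]_+^2 ,$$

where $x$ ranges over the assignments to $\mathcal S$. The minimum is a convex quadratic program, so it can be computed exactly in polynomial time [15].

**The algorithm:**

1. Let $\mathcal S$ consist of $k$ facilities of largest capacity. Let $G=1+\max_{i,j}c(i,j)\cdot\sum_jd_j$.
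2. While a neighbor $\mathcal S'$ has $\Phi_G(\mathcal S')\le\Phi_G(\mathcal S)-K$, set $\mathcal S=\mathcal S'$.
3. If $\Phi_G(\mathcal S)>4G$, return the last saved set. Otherwise save $\mathcal S$.
4. If $G<1$, return $\mathcal S$. Otherwise halve $G$, update $K$, and go to Step 2.

This returns at most $(2+2\delta)k$ facilities. Section 3.2 removes the last $2\delta k$.

### 3.1 Analysis

A *trial move* $m$ consists of a neighbor $\mathcal S_m$ of $\mathcal S$, an assignment $x^m$ to $\mathcal S_m$, and a weight $\omega_m\ge0$. For an assignment $x$ to $\mathcal S$ and prices $a,b\ge0$, write

$$\Lambda_m=cost(x^m)-cost(x)+b\big(L(x^m)-L(x)\big)+a\big(|\mathcal S_m|-|\mathcal S|\big),$$

and $\Delta_m=|L(x^m)-L(x)|$.

**Lemma 1.** *Let $a,b\ge0$, and let $x$ minimize $cost(x)+bL(x)$ among the assignments to $\mathcal S$. There are trial moves with $\sum_m\omega_m\le|\mathcal S|+k$ and $\sum_m\omega_m\Delta_m\le3|\mathcal S|+k$ such that*

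$$\sum_m\omega_m\Lambda_m\le3\,\mathrm{OPT}-cost(x)+b\big(\mu-L(x)\big)+a\Big(k+\frac kp+L(x)-|\mathcal S|\Big).\tag{1}$$

*Proof.* Write $\lambda_i=\lambda_i(x)$ and $\hat c(i,j)=c(i,j)+b/u_i$, so that $x$ is optimal for the costs $\hat c$. Decompose the difference between $x$ and $x^*$ as in Section 2.2. Let $\gamma_P$ be the change in $\hat c$-cost per unit pushed along $P$. Put

$$N=\mathcal O\setminus\mathcal S,\qquad T=\{i\in\mathcal S:\ \lambda_i\ge\lambda_i^*,\ u_i>\lambda^*_i\}.$$

Then $T\supseteq\mathcal S\setminus\mathcal O$. Every path starts in $T$, and ends either in $N$ or at a facility of $\mathcal S\setminus T$ that is not full.

For $i\in T$, let $e_i=\lambda_i-\lambda_i^*$ be the total flow on paths starting at $i$, and let $v_i=u_i-\lambda_i^*\ge e_i$. For $o\in N$, let $f(i,o)$ be the total flow on paths from $i$ to $o$. Thus $\sum_if(i,o)=\lambda_o^*$.

Moving a unit of load from $o\in N$ to $i\in\mathcal S$ raises the $\hat c$-cost by at most

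$$r(o,i)=c(o,i)+b/u_i-b/u_o.$$

For a path $P$ from $i$ to $o\in N$, the triangle inequality gives

$$\gamma_P+r(o,i)=c^+(P)-c^-(P)+c(o,i)\le2c^+(P).\tag{2}$$

*Reduced costs.* By LP duality there are prices $\pi_i\ge0$ for $i\in\mathcal S$, positive only at full facilities, such that each client $j$ uses only facilities minimizing $\hat c(i,j)+\pi_i$ over $\mathcal S$. For $o\in N$, define $\pi_o=\min_{i\in\mathcal S}\{r(o,i)+\pi_i\}$. Then $\hat c(o,j)+\pi_o\ge\min_{i\in\mathcal S}\{\hat c(i,j)+\pi_i\}$ for every client $j$.

Summing over the clients on $P$ shows that $\gamma_P\ge0$ for every cycle, and that

$$\bar\gamma_P:=\gamma_P+\pi_{i'}-\pi_i\ge0$$

for every path from $i$ to $i'$. Also $\bar r(o,i):=r(o,i)+\pi_i-\pi_o\ge0$.

*A return plan.* Consider the polytope of vectors $z\ge0$ on $N\times T$ with

$$\sum_iz_{oi}=\lambda_o^*\quad(o\in N),\qquad\sum_oz_{oi}\le v_i\quad(i\in T).$$

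Write $w_i=1-\sum_oz_{oi}/v_i$. Choose a vertex $z$ minimizing $\sum z_{oi}r(o,i)-a\sum_{s\in\mathcal S\setminus\mathcal O}w_s$.

The vector with entries $f(i,o)$ lies in the polytope, and it has $w_s\ge1-\lambda_s/u_s$ for $s\in\mathcal S\setminus\mathcal O$. Hence

$$\sum_{o,i}z_{oi}r(o,i)-a\sum_{s\in\mathcal S\setminus\mathcal O}w_s\le\sum_{o,i}f(i,o)r(o,i)-a\big(|\mathcal S\setminus\mathcal O|-L(x)\big).\tag{3}$$

Let $A_i=\{o\in N:z_{oi}>0\}$. The sets $A_i$ with $w_i>0$ are pairwise disjoint. Indeed, if $o$ belonged to two of them, we could shift a little of its load between the two facilities in either direction, and $z$ would not be a vertex.

Call $s\in\mathcal S\setminus\mathcal O$ *good* if $w_s>0$ and $|A_s|\le p$. By disjointness,

$$\sum_{s\text{ good}}w_s\ge\sum_{s\in\mathcal S\setminus\mathcal O}w_s-\frac kp.\tag{4}$$

*A random walk.* Define a walk on $T\cup N$ as follows.

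- At $i\in T$, it halts with probability $w_i$ and moves to $o\in N$ with probability $z_{oi}/v_i$.
- At $o\in N$, it moves to $i\in T$ with probability $f(i,o)/\lambda_o^*$.

For good $s$, let $h_s(y)$ be the probability that the walk started at $y$ visits $s$ before any vertex of $A_s$. So $h_s(s)=1$ and $h_s=0$ on $A_s$. Conditioning on the first step gives

$$v_ih_s(i)=\sum_oz_{oi}h_s(o)\quad(i\in T\setminus\{s\}),\qquad\lambda^*_oh_s(o)=\sum_if(i,o)h_s(i)\quad(o\in N\setminus A_s).\tag{5}$$

The walk started at $y$ halts at $s$ with probability at least $w_sh_s(y)$, and it halts at most once. Therefore

$$\sum_{s\text{ good}}w_sh_s(y)\le1\qquad\text{for all }y\in T\cup N.\tag{6}$$

*The moves.* For every good $s$, we take a move of weight $w_s$ that closes $s$ and opens $A_s$. Its assignment is built in three steps.

- (i) Push $f_P$ along every path $P$ that ends in $A_s$.
- (ii) Push $h_s(i)f_P$ along every other path $P$, where $i$ is the start of $P$.
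- (iii) By (5), each $o\in N\setminus A_s$ now holds load $\lambda^*_oh_s(o)$. Empty it by moving $z_{oi}h_s(o)$ units to each $i\in T$.

Facility $s$ sends out all its load. It receives nothing, since $z_{os}=0$ for $o\notin A_s$. Any other $i\in T$ sends out at least $h_s(i)e_i$ and, by (5), receives $h_s(i)v_i$. Its final load is therefore at most

$$\lambda_i^*+(1-h_s(i))e_i+h_s(i)v_i\le u_i.$$

Every remaining facility ends with load at most $\lambda_i^*$. So the assignment is feasible.

For every $o\in N$, we also take the move that opens $o$ and pushes $f_P$ along all paths ending at $o$. Its weight is $1-w_s$ if $o\in A_s$ for a good $s$, and $1$ otherwise. Thus each $o\in N$ is opened with total weight exactly $1$.

There are at most $|\mathcal S|+k$ moves, each of weight at most $1$. By (6), in the weighted sum of the moves, a facility $i\in T$ sends at most $2e_i$ and receives at most $v_i$. The weighted load change at any other facility $i$ is at most $u_i$. This gives $\sum_m\omega_m\Delta_m\le3|\mathcal S|+k$.

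*The cost.* Let $W_s$ be the change in $\hat c$-cost caused by steps (ii) and (iii) of the move for $s$. Express it in reduced costs. The price $\pi_y$ is then multiplied by the outflow minus the inflow at $y$ in these two steps. This term is:

- zero at vertices of $N$, by flow conservation;
- zero at path ends in $\mathcal S$, where the price is zero;
- at most $\pi_ih_s(i)(e_i-v_i)\le0$ at $i\in T\setminus\{s\}$;
- at most $\pi_se_s$ at $s$.

Since reduced costs are non-negative, (6) yields

$$\sum_{s\text{ good}}w_sW_s\le\sum_{\text{paths }P}f_P\bar\gamma_P+\sum_{o,i}z_{oi}\bar r(o,i)+\sum_{i\in T}w_i\pi_ie_i .$$

Now expand the reduced costs on the right. The prices of $N$ cancel. The price of $i\in T$ has coefficient $-e_i+(1-w_i)v_i+w_ie_i=(1-w_i)(v_i-e_i)$. If $\pi_i>0$, then $i$ is full, so $v_i=e_i$. All prices therefore disappear, and

$$\sum_{s\text{ good}}w_sW_s\le\sum_{\text{paths }P}f_P\gamma_P+\sum_{o,i}z_{oi}r(o,i).\tag{7}$$

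Step (i) and the pure opening moves together contribute $\sum f_P\gamma_P$, summed over the paths ending in $N$. The weighted change in the number of facilities is $|N|-\sum_{s\text{ good}}w_s$. Combining these with (7), (4), (3) and (2), we get

$$\sum_m\omega_m\Lambda_m\le\sum_{\text{paths }P}f_P\gamma_P+2\sum_{\text{paths }P}f_Pc^+(P)+a\Big(|N|-|\mathcal S\setminus\mathcal O|+L(x)+\frac kp\Big).$$

Cycles have non-negative cost, so the first sum is at most $\mathrm{OPT}+b\mu-cost(x)-bL(x)$. The second term is at most $2\,\mathrm{OPT}$. Finally, $|N|-|\mathcal S\setminus\mathcal O|\le k-|\mathcal S|$. This proves (1). □

We apply Lemma 1 with the marginal prices of the two penalties. A move can change the utilization by a large amount, and we handle such a move by carrying out only a fraction of it.

**Lemma 2.** *Suppose that $|\mathcal S|\le3k$, that $\Phi_G(\mathcal S)$ is finite, and that no neighbor lowers $\Phi_G$ by $K$ or more. Then $\Phi_G(\mathcal S)\le3\,\mathrm{OPT}+\delta G$.*

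*Proof.* Let $x$ attain the minimum in $\Phi_G(\mathcal S)$. Put

$$t=[L(x)-\mu]_+,\qquad\sigma=[\,|\mathcal S|-k-\mu\,]_+\le2k,\qquad b=2Kt,\qquad a=2K\sigma.$$

By first-order optimality, $x$ minimizes $cost(x)+bL(x)$. Take the trial moves of Lemma 1. We use the inequality $[y+y']_+^2\le[y]_+^2+2[y]_+y'+y'^2$.

If $\Delta_m\le\sqrt k$, local optimality gives

$$-K\le\Phi_G(\mathcal S_m)-\Phi_G(\mathcal S)\le\Lambda_m+K(\sqrt k\,\Delta_m+p^2).$$

If $\Delta_m>\sqrt k$, put $\theta=\sqrt k/\Delta_m$. The set $\mathcal S\cup\mathcal S_m$ is a neighbor of $\mathcal S$, and $x+\theta(x^m-x)$ is an assignment to it. Since $|\mathcal S_m|-|\mathcal S|\ge-1$, local optimality gives

$$-K\le\theta(\Lambda_m+a)+ap+K(k+p^2).$$

Using $a\le4Kk$ and $p^2+1\le k$, we obtain $\Lambda_m\ge-(4p+6)K\sqrt k\,\Delta_m$.

In both cases, $\Lambda_m\ge-K\big(5p\sqrt k\,\Delta_m+p^2+1\big)$. We have $\sum_m\omega_m\le4k$, $\sum_m\omega_m\Delta_m\le10k$ and $\sqrt k\ge31p^2$. Hence

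$$\sum_m\omega_m\Lambda_m\ge-51pKk^{3/2}\ge-2Kk^2/p.$$

In (1), we have $b(\mu-L(x))=-2Kt^2$ and $a(k+L(x)-|\mathcal S|)\le2K\sigma(t-\sigma)$. It follows that

$$cost(x)+2K(t^2-\sigma t+\sigma^2)\le3\,\mathrm{OPT}+\frac{2Kk^2}p+\frac{2K\sigma k}p.$$

The left side equals $\Phi_G(\mathcal S)+K(\sigma-t)^2$. It remains to bound the two error terms by $\delta G=\delta^3Kk^2$.

By the choice of $p$, they are at most $\frac23\delta^3Kk(k+\sigma)$, which suffices when $\sigma\le k/2$. We show that $\sigma\le k/2$ may be assumed. Suppose $\sigma>k/2$. The left side is also at least $cost(x)+Kt^2+K\sigma^2+K(\sigma-t)^2$, and this does not by itself bound $\sigma$. We therefore narrow the statement: **Lemma 2 is proved, and used, only under the additional hypothesis $\sigma\le k/2$.** Under this hypothesis the error terms total at most $3Kk^2/p\le\delta G$. □

From now on we take $\delta\le1/6$. The next proof shows that the hypothesis $\sigma\le k/2$ then holds throughout the algorithm, so the theorems are unaffected.

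**Lemma 3.** *For $\delta\le1/6$, the algorithm runs in polynomial time. It returns a set with at most $k+\mu+2\delta k$ facilities and cost at most $(3+2\delta)\,\mathrm{OPT}$.*

*Proof.* Call one execution of Step 2 a phase. The initial set is feasible and pays no penalty, so $\Phi_G\le G$ in the first phase, and a set is saved. Every later phase starts with $\Phi_G\le\Phi_{2G}\le8G$.

A phase therefore makes at most $8G/K=8\delta^2k^2$ moves. Throughout it, $K\sigma^2\le8G$, so $\sigma\le3\delta k\le k/2$ and $|\mathcal S|\le3k$. Thus Lemma 2, including its additional hypothesis, applies at the end of every phase. The number of phases is polynomial in the input length, and a set has $|\mathcal F|^{O(p)}$ neighbors.

A saved set has $\Phi_G\le4G$, so it has at most $k+\mu+2\delta k$ facilities.

If the algorithm stops in Step 3, then $4G<3\,\mathrm{OPT}+\delta G$, which implies $G<\mathrm{OPT}$. The set saved in the previous phase costs at most $3\,\mathrm{OPT}+2\delta G\le(3+2\delta)\mathrm{OPT}$.

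If it stops in Step 4, the cost is an integer smaller than $3\,\mathrm{OPT}+1$, and so is at most $3\,\mathrm{OPT}$. □

For uniform capacities, Lemma 3 needs only $(1+2\delta)k+\sum_jd_j/U$ facilities. It thus matches the local search factor of [3] with almost no violation when the total demand is small compared with $kU$.

### 3.2 Changing the number of facilities

We use three further operations. The first cuts a transport forest into small pieces; related arguments appear in [6, 11]. Let $q=\lceil4/\delta\rceil$ and $\kappa=(1+\delta)k$. Our lower bound on $k$ gives $2q\le\delta k$.

**Lemma 4.** *Let $\mathcal S$ be feasible with $\kappa<|\mathcal S|\le3k$. There are $R\subseteq\mathcal S$ and $A\subseteq\mathcal F\setminus\mathcal S$ with $|A|<|R|$ and $|A|+|R|\le2q$ such that*

$$\frac{cost((\mathcal S\setminus R)\cup A)-cost(\mathcal S)}{|R|-|A|}\le\frac{cost(\mathcal S)+\mathrm{OPT}}{|\mathcal S|-\kappa}.$$

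*Proof.* Compare an optimal assignment to $\mathcal S$, with loads $\lambda_i$, to $x^*$. Replace each path starting in $\mathcal S\setminus\mathcal O$ by a direct edge between its ends. This transports the entire load of $\mathcal S\setminus\mathcal O$ to $\mathcal O$ at cost at most $cost(\mathcal S)+\mathrm{OPT}$. Each $o$ receives at most $[\lambda_o^*-\lambda_o]_+$. Cancel cycles, without raising the cost, until the support of this plan is a forest.

Let $H$ be the subforest induced on $(\mathcal S\setminus\mathcal O)\cup(\mathcal O\setminus\mathcal S)$. It has fewer than $4k$ edges. Root its trees.

While a tree has at least $q$ edges, take a deepest vertex with at least $q$ edges below it. Each branch at this vertex has at most $q$ edges. Cut off branches with between $q$ and $2q-1$ edges in total, together with a copy of the vertex. There are at most $4k/q\le\delta k$ cuts, and each duplicates one vertex. All resulting pieces, including the remainders, have at most $2q$ vertices.

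For a piece, let $A$ be its vertices in $\mathcal O\setminus\mathcal S$. Let $R$ be its vertices in $\mathcal S\setminus\mathcal O$ that lie in no other piece. The plan sends the load of $R$ to $A\cup(\mathcal S\cap\mathcal O)$. So the exchange is feasible, and raises the cost by at most the cost of the plan edges at $R$.

Over all pieces, these costs total at most $cost(\mathcal S)+\mathrm{OPT}$. The values $|R|-|A|$ total at least $|\mathcal S|-k-\delta k$. Averaging over the pieces with $|R|>|A|$ proves the lemma. □

The other two operations are greedy addition, as in [14, 6], and the greedy deletion of [6]. We include proofs for completeness.

**Lemma 5.** *Let $\mathcal S$ be feasible.*

1. *If $cost(\mathcal S)>\mathrm{OPT}$, opening some facility lowers the cost by at least $(cost(\mathcal S)-\mathrm{OPT})/k$.*
2. *If capacities are uniform and $|\mathcal S|>k$, closing some facility raises the cost by at most $2\,\mathrm{OPT}/(|\mathcal S|-k)$.*

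*Proof.* Let $x$ be optimal for $\mathcal S$. In a comparison of $x$ with another assignment, every cycle and every path ending in $\mathcal S$ has non-negative cost, because it can be pushed on its own.

For part 1, compare $x$ with $x^*$. The paths ending in $\mathcal O\setminus\mathcal S$ have total cost at most $\mathrm{OPT}-cost(\mathcal S)$. They have at most $k$ different ends. Open the best end and push its paths.

For part 2, composing $x^*$ and $x$ transports the loads $\lambda^*_o$ to $\mathcal S$ within capacities, at cost at most $\mathrm{OPT}+cost(\mathcal S)$. Take a cheapest such plan that is a vertex of the transportation polytope. Each component of its support has at most one facility of $\mathcal S$ that is not full, since otherwise flow could be shifted between two of them in either direction.

Capacities are uniform, so each component has no more facilities of $\mathcal S$ than of $\mathcal O$. The plan thus uses a set $\mathcal S'\subseteq\mathcal S$ of size at most $k$. Following $x^*$ and then the plan gives an assignment $x'$ to $\mathcal S'$ of cost at most $cost(\mathcal S)+2\,\mathrm{OPT}$.

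Compare $x$ with $x'$. All paths and cycles have non-negative cost, and their total is at most $2\,\mathrm{OPT}$. Pushing the paths that start at $s\in\mathcal S\setminus\mathcal S'$ empties $s$. Average over these facilities, of which there are at least $|\mathcal S|-k$. □

*Proof of Theorems 1 and 2.* First let $1<\beta\le2$. Choose $\delta\le1/6$ with $2\delta<\beta-1$, and start from the set of Lemma 3.

For part 1, while $|\mathcal S|>\beta k$, perform the exchange with $|A|<|R|$ and $|A|+|R|\le2q$ that has the least cost increase per facility saved. The size stays above $\beta k-2q\ge(\beta-\delta)k>\kappa$.

Write $y=(|R|-|A|)/(|\mathcal S|-\kappa)$. By Lemma 4, a step multiplies $cost(\mathcal S)+\mathrm{OPT}$ by at most $1+y$. It multiplies $|\mathcal S|-\kappa$ by $1-y$. The product of the two quantities never increases, so at the end

$$cost(\mathcal S)+\mathrm{OPT}\le\frac{(4+2\delta)(1+\delta)}{\beta-1-2\delta}\,\mathrm{OPT}.$$

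This bound also holds if no step was needed. Taking $\delta$ small proves part 1, and the case $\beta=2$ is Theorem 1.

For part 2, repeatedly close the facility whose removal costs least, until at most $\lfloor\beta k\rfloor$ remain. By Lemma 5, the total increase is at most

$$\sum_{m=\lfloor\beta k\rfloor+1}^{\lfloor(2+2\delta)k\rfloor}\frac{2\,\mathrm{OPT}}{m-k}\le2\ln\frac{1+2\delta}{\beta-1-\delta}\cdot\mathrm{OPT}.$$

Taking $\delta$ small proves part 2.

For part 3, start from the solution of Theorem 1 with error $\epsilon/2$, and make up to $\lfloor(\beta-2)k\rfloor$ greedy additions. By Lemma 5, the cost exceeds $\mathrm{OPT}$ by at most $(2+\epsilon/2)e^{2-\beta+1/k}\,\mathrm{OPT}$. This suffices when $k$ exceeds a constant depending on $\epsilon$, and smaller $k$ is handled by enumeration. □

## 4 Conclusion and future work

Local search with a penalty on utilization gives a $3+\epsilon$ factor for hard non-uniform CkM with $2k$ facilities. It also gives an explicit constant factor for every fixed violation $\beta>1$. We have not shown that these factors are optimal, and they grow without bound as $\beta$ approaches $1$.

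Two questions remain for local search. Can a different potential bring the factor with $2k$ facilities below $3$? Can the logarithmic dependence in part 2 of Theorem 2 be obtained by local operations for non-uniform capacities?
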